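# A cube-root law for subject-specific effects in sparse heterogeneous Gaussian regression

Claude

*Autonomous unpublished manuscript*

Regression-based heterogeneity analysis gives each subject a sparse coefficient vector but observes only one response per subject. These vectors cannot in general be estimated consistently. The attainable goal is to match an oracle that knows all subgroups and their proportions, but not who belongs to which. We determine how closely this can be done with Gaussian features of unknown covariance, Gaussian errors of known variance, and subject-specific intercepts. Let $n$ subjects form at most $K$ subgroups, each with at most $s$ important genes out of $p$. Up to logarithmic factors, the minimax excess squared error is
$$\{\min(K,\,p^s,\,n^{1/3})/n\}^{1/2}.$$
This holds when $s$ and the number of imaging features are fixed, $K\ge\log^{15}n$, $\log p$ is at most polylogarithmic in $n$, and the bound on the coefficient norms is polylogarithmic and at least $\log^4n$. The upper bound rests on an exactly unbiased estimate of subject-level risk that needs no subgroup labels. It requires no separation, minimal signal or minimal subgroup size, although the optimal estimator uses exhaustive search. In the same regime, even a prior list containing every important gene improves the rate by at most logarithmic factors.

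**KEYWORDS** compound decision, heterogeneity analysis, minimax regret, prior information, unbiased risk estimation

## 1 | INTRODUCTION

Patients with the same diagnosis can depend on different genes, and precision medicine needs the effects that operate in a given patient. Sparse mixtures of regressions [1,2] and concave pairwise fusion [3] approach this through latent subgroups. Han et al [4] nested gene-driven sub-subgroups inside known rough subgroups and allowed each its own important genes. Following the prior Lasso [5], they also used a gene list mined from the literature. Their theorem provides a local minimizer that recovers every subject's coefficients, with an error that shrinks as the prior information improves.

That is an existence statement, and no estimator can have the same property in general. Suppose each subject draws one of two fixed coefficient vectors by a fair coin, and the errors are Gaussian. Even when both vectors are known, one response leaves the coin uncertain, so the average error stays bounded away from zero. The quantity that can vanish is the *regret* of Robbins [6], the excess error over an oracle that knows the population. It is then natural to ask how the regret depends on the number of subgroups, on their having different genes, and on prior information.

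For bounded normal means in fixed dimension, the regret is $1/n$ up to logarithms [7–9]. Less is known for regression. Jiang and Guntuboyina [10] proposed empirical Bayes estimates of individual coefficients and proved near-parametric rates for the conditional density in fixed dimension. Gaillac [11] expressed the posterior mean through the observable distribution and studied its nonparametric estimation, also in fixed dimension. Song et al [12] proved regret consistency with panel data. We know of no published minimax regret rate that allows many subgroups with different sparse supports.

This article makes three contributions, for Gaussian features and errors and subject-specific intercepts. First, we show that the subject-level risk of a posterior-mean rule has an unbiased estimate, up to an additive constant, with dimension-free variance. Second, minimizing this estimate gives regret of order $\min\{(K/n)^{1/2},n^{-1/3}\}$, apart from factors depending on sparsity, signal strength and logarithms. The bound holds even if no two subjects are alike. Third, we prove matching lower bounds when the signal bound is a sufficiently large power of $\log n$ and $K$ exceeds another such power. In that regime, with unrestricted subgroups, the rate is $n^{-1/2}$ if all subjects share a fixed set of genes. It deteriorates to $n^{-1/3}$ if each has a single gene of their own out of $n^{1/3}$ or more.

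## 2 | METHODS

### 2.1 | Data and model setting

The rough subgroups are known, so we treat one at a time and combine them in Corollary 2. Let
$$Y_i=\mu_i+X_i^T\beta_i+Z_i^T\gamma_i+\epsilon_i=\mu_i+W_i^T\theta_i+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$
with imaging features $X_i\in\mathbb R^q$, gene features $Z_i\in\mathbb R^p$, $W_i=(X_i,Z_i)$ and $\theta_i=(\beta_i,\gamma_i)$. This is the model of [4] with a constant added to the second type of features. The vectors $\vartheta_i=(\mu_i,\theta_i)$ are deterministic and have Euclidean norm at most $R$. Write $\mathcal A_i=\{j:\gamma_{ij}\neq0\}$, and let $G$ be the empirical distribution of the $\vartheta_i$.

With $\Sigma=\mathrm{Cov}(W_i)$ and $\|v\|_\Sigma^2=v^T\Sigma v$, the loss is
$$\ell(\hat\theta)=\frac1n\sum_{i=1}^n\|\hat\theta_i-\theta_i\|_\Sigma^2 .$$
Let $\varphi$ be the standard normal density. For a distribution $H$ of $\vartheta=(\mu,\theta)$, define
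$$f_H(y,w)=\int\varphi(y-\mu-w^T\theta)\,dH,\qquad u_H(y,w)=\int\theta\,\varphi(y-\mu-w^T\theta)\,dH,\qquad m_H=\frac{u_H}{f_H}.$$
Denote by $\ell(H)$ the loss of $\hat\theta_i=m_H(Y_i,W_i)$. Among rules that apply one fixed function to every $(Y_i,W_i)$, the posterior mean $m_G$ has the smallest risk. The regret of an arbitrary estimator is
$$\mathrm{Reg}(\hat\theta)=E\,\ell(\hat\theta)-E\,\ell(G).$$

### 2.2 | Information-incorporated risk minimization

Let $\mathcal C$ consist of the distributions with at most $n$ atoms, all of norm at most $R$, whose weights and atom coordinates are multiples of $n^{-2}$. Let $S^{\rm p}$ be a gene list chosen independently of the data. It may be wrong or empty. An atom with gene set $A$ is charged
$$\kappa(A)=(q+2+|A|)\log(6Rn^2)+|A\cap S^{\rm p}|\log(2|S^{\rm p}|)+|A\setminus S^{\rm p}|\log(2p),$$
with $0\log 0=0$. Let $\Lambda(H)$ be the total charge of the atoms of $H$. This is a code length in the sense of Barron and Cover [13].

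**Step 1: Risk estimation.** Divide the subjects into pairs, with one triple if $n$ is odd, and let $i'\ne i$ be a fixed member of the block of $i$. Put $M_H(y,w)=\int_0^ym_H(t,w)\,dt$, with Jacobian $\nabla_wM_H$, and compute
$$U_i(H)=\{W_{i'}^Tm_H(Y_i,W_i)\}^2-2W_i^TM_H(Y_i,W_i)+2W_{i'}^T\nabla_wM_H(Y_i,W_i)W_{i'}.\tag{2}$$
Let $\bar U(H)$ be the average of the $U_i(H)$ after clipping each to $[-T_H,T_H]$, where $T_H=R^4\{n/\Lambda(H)\}^{1/2}$.

**Step 2: Selection.** For the absolute constant $C_0$ of Theorem 1, let $\hat H$ minimize
$$Q(H)=\bar U(H)+C_0R^4\{\Lambda(H)/n\}^{1/2}\tag{3}$$
over $\mathcal C$. Report $\hat\theta_i=m_{\hat H}(Y_i,W_i)$.

**Remark 1.** Stein's risk estimate [14] integrates by parts in the error, which here would assess only the fitted value $W_i^T\hat\theta_i$. Formula (2) integrates by parts in the features, after taking an antiderivative in the response, and so assesses the whole vector. It can be viewed as a weak form of the conditional-quantile identity of Hoderlein and Mammen [15]; see also [11]. A similar use of a continuity equation appears in action matching [16].

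### 2.3 | Computation

Evaluating $U_i(H)$ requires the inner products of the atoms with $W_i$ and $W_{i'}$, and one-dimensional integration. No covariance matrix is estimated or inverted.

Minimizing over all of $\mathcal C$ is an exhaustive search. Theorem 1, however, also covers any shortlist built from the same data. For example, one can round the fitted coefficient distributions from [4] over several tuning parameters and literature thresholds, and let (3) choose among their posterior-mean rules.

## 3 | STATISTICAL PROPERTIES

Throughout, $n\ge2$ and $1\le s\le p$. The letters $c,C$ denote positive absolute constants that may change between appearances.

**Condition 1.** The $W_i$ are independent $N(0,\Sigma)$ vectors, where $\Sigma$ is unknown and has largest eigenvalue at most 1.

**Condition 2.** The $\epsilon_i$ are independent $N(0,1)$ variables, independent of the features.

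**Condition 3.** For all $i$, $|\mathcal A_i|\le s$ and $\|\vartheta_i\|\le R$, where $R\ge1$ is known.

Condition 1 allows arbitrary correlation, including singular $\Sigma$. Condition 2 takes the error variance as known, so $R$ bounds the signal-to-noise ratio. The estimator uses neither $s$ nor the number of subgroups.

**Proposition 1.** *Under Conditions 1–3, for every fixed $H$ supported in the ball of radius $R$,*
$$E\,U_i(H)=E\|m_H(Y_i,W_i)-\theta_i\|_\Sigma^2-\|\theta_i\|_\Sigma^2,\qquad E\,U_i(H)^2\le CR^8 .$$

**Theorem 1 (Selection).** *There is an absolute constant $C_0$ such that, under Conditions 1–3, the following holds with probability at least $1-n^{-4}$. For every nonempty $\mathcal C'\subset\mathcal C$, any minimizer $\hat H$ of $Q$ over $\mathcal C'$ satisfies*
$$\ell(\hat H)\le\min_{H\in\mathcal C'}\Big[\ell(H)+2C_0R^4\{\Lambda(H)/n\}^{1/2}\Big].$$

**Theorem 2 (Upper bound).** *Assume Conditions 1–3. Suppose the $\vartheta_i$ take at most $K$ values and the sets $\mathcal A_i$ take $K_{\mathcal A}$ values. Put*
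$$d=q+1+\max_i|\mathcal A_i|,\qquad D=\max_i\kappa(\mathcal A_i),\qquad K'=\min\{K,\ K_{\mathcal A}(CR^2d\log n)^d\}.$$
*Then the estimator of Section 2.2 satisfies*
$$\mathrm{Reg}(\hat\theta)\le CR^4\min\left\{\Big(\frac{K'D}{n}\Big)^{1/2},\ \sqrt{\log n}\,\Big(\frac Dn\Big)^{1/3}\right\}.$$
*Whatever the list, $D\le C(q+s)\log(nRp)$.*

Let $\mathfrak R$ be the minimax regret over all estimators, under Conditions 1–3 with at most $K$ distinct $\vartheta_i$.

**Theorem 3 (Lower bounds).** *Let $R\ge\log^4n$ and $K\ge\log^{15}n$. The following hold for large $n$, even if it is known that $\Sigma=I$ and all $\beta_i=0$.*

1. *If $s$ is fixed, then*
$$\mathfrak R\ge(\log n)^{-2s-10}\{\min(K,p^s,n^{1/3})/n\}^{1/2}.$$
*If instead $s\ge\log^4n$, the same holds with the factor $(\log n)^{-12}$.*
2. *If $s\log(ep/s)\le n$, then $\mathfrak R\ge c\{s\log(ep/s)/(n\log n)\}^{1/2}$.*

Write $a_n\approx b_n$ if $a_n/b_n$ lies between two fixed powers of $\log n$ for large $n$.

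**Corollary 1 (Minimax rate).** *Fix $\alpha\ge15$. Let $\log^4n\le R\le\log^\alpha n$ and $K\ge\log^{15}n$.*

1. *Let $\log p\le\log^\alpha n$. Suppose either that $q$ and $s$ are fixed, or that $s\ge\log^4n$ and $q+s\le\log^\alpha n$. Then*
$$\mathfrak R\approx\left\{\frac{\min(K,\,p^s,\,n^{1/3})}{n}\right\}^{1/2}.\tag{4}$$
2. *If $K\le\log^\alpha n$, $q\le s$ and $s\log(ep/s)\le n$, then $\mathfrak R\approx\{s\log(ep/s)/n\}^{1/2}$.*

**Corollary 2 (Hierarchy and prior information).** *Work under Corollary 1(1), with $q$ and $s$ fixed.*

1. *Let $n_0=K_1n$ subjects form $K_1$ known rough subgroups of size $n$. Suppose each has a common $\beta$ and at most $K=K_2/K_1$ sub-subgroups. The minimax regret, averaged over rough subgroups, is*
$$\approx\min\{(K_2/n_0)^{1/2},\ (K_1p^s/n_0)^{1/2},\ (K_1/n_0)^{1/3}\}.$$
2. *Suppose every $\mathcal A_i$ is known to lie in a list $S^{\rm p}$ of at least $s$ genes. Then (4) holds with $|S^{\rm p}|$ in place of $p$. Our estimator attains this rate, up to logarithms, even when run with an empty list.*

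Formula (4) differs from the normal-means theory in two ways. The regret grows like $\sqrt{K/n}$, where a parameter count would suggest $K/n$. It also stops growing at $K\approx n^{1/3}$. Taking $s=p$ shows that the cube root also governs non-sparse random coefficient regression with polylogarithmically many features, once $p\ge\log^4n$.

Corollary 2(2) separates two effects of a short, correct list. The population it describes can be polynomially easier than a general one, but being told the list is worth at most logarithmic factors.

The cube root has a simple explanation. Place $N$ clusters of subgroups, each of mass $\rho\lesssim1/N$, so that each occupies an otherwise empty range of responses on an event of probability about $1/N$. Each cluster can be altered in a way that is visible only on its own event, and there only at responses where other subjects are plentiful. The alteration is undetectable if $n\rho^2/N\lesssim1$, yet it changes the oracle's answer in the empty range. The total regret is about $\rho$, and the two constraints meet at $N=n^{1/3}$.

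## 4 | DISCUSSION

In the Gaussian model (1), subject-level accuracy can be estimated and optimized without recovering subgroups. The resulting regret is optimal up to logarithms in the regimes of Corollary 1.

Several questions remain open. The upper bound holds for every $R$, but the lower bounds use heterogeneous intercepts and a slowly growing $R$. We do not determine the exponent at a fixed signal-to-noise ratio, nor the joint dependence on $K$ and $s$ when both grow polynomially. We also give no polynomial-time algorithm attaining (4), and identity (2) relies on Gaussian features. The constants and logarithmic powers are not optimized, and no numerical study is reported.

## SUPPORTING INFORMATION

Let $\nu$ be the product of Lebesgue measure in $y$ and $N(0,\Sigma)$ in $w$. When $\vartheta\sim H$, the risk of a rule $m$ exceeds that of $m_H$ by
$$\mathcal E_H(m)=\int\|m-m_H\|_\Sigma^2\,f_H\,d\nu .$$
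In particular, $E\ell(H)-E\ell(G)=\mathcal E_G(m_H)$ for fixed $H$. We also use the identity
$$f_H(m_{H'}-m_H)=(u_{H'}-u_H)-m_{H'}(f_{H'}-f_H).\tag{S1}$$

### S1 | Proofs of Proposition 1 and Theorem 1

**Proof of Proposition 1.** Drop the subscript $H$. Put $e=y-\mu-w^T\theta$, and let $\langle\cdot\rangle$ denote averaging against $\varphi(e)\,dH/f$. Differentiation gives
$$\nabla_wm=\langle e\,(\theta-m)\theta^T\rangle .$$
Since $\varphi(e)$ decreases in $|e|$, Chebyshev's association inequality gives
$$\langle|e|\rangle\le\int|e|\,dH\le|y|+a(w),\qquad a(w)=\int|\mu+w^T\theta|\,dH.$$
Hence, with $\|\cdot\|_*$ the nuclear norm,
$$\|m\|\le R,\qquad\|M\|\le R|y|,\qquad\|\nabla_wM\|_*\le2R^2|y|\{|y|+a(w)\}.$$
Both $Y_i$ and $a(W_i)$ have $L^4$ norm at most $CR$, the latter by Minkowski's inequality. At $(Y_i,W_i)$, each of the three displayed quantities therefore has $L^2$ norm at most $CR^4$.

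We use the Gaussian divergence identities [14; 17, Section 1.3]. Let $\xi$ be standard normal, and let $F$ be a smooth vector field such that $F$ and $\nabla F$ grow polynomially. Then $\delta=\xi^TF(\xi)-\mathrm{tr}\,\nabla F(\xi)$ satisfies
$$E\delta=0,\qquad E\delta^2\le E\|F\|^2+E\|\nabla F\|_{\rm Frob}^2 .$$

Condition on $\epsilon_i$ and set $V(w)=M(\mu_i+w^T\theta_i+\epsilon_i,w)$, so that $\nabla V=m\theta_i^T+\nabla_wM$. Take $W_i=\Sigma^{1/2}\xi$ and $F(\xi)=\Sigma^{1/2}V(\Sigma^{1/2}\xi)$. Then
$$\delta=W_i^TM-\theta_i^T\Sigma m-\mathrm{tr}(\Sigma\nabla_wM)$$
has mean zero and, after averaging over $\epsilon_i$, $L^2$ norm at most $CR^4$. Now (2) reads
$$U_i=(W_{i'}^Tm)^2-2\theta_i^T\Sigma m-2\delta+2\{W_{i'}^T\nabla_wM\,W_{i'}-\mathrm{tr}(\Sigma\nabla_wM)\}.$$
As $W_{i'}$ is independent of $(Y_i,W_i)$, the mean is $E(\|m\|_\Sigma^2-2\theta_i^T\Sigma m)$, as claimed.

For a fixed matrix $B$, a singular value decomposition shows that $W_{i'}^TBW_{i'}$ has $L^2$ norm at most $\sqrt3\|B\|_*$. Thus every term of $U_i$ has $L^2$ norm at most $CR^4$. ∎

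**Proof of Theorem 1.** There are at most $(6Rn^2)^{q+1+|A|}n^2$ weighted atoms with gene set $A$. Moreover,
$$\sum_A(2|S^{\rm p}|)^{-|A\cap S^{\rm p}|}(2p)^{-|A\setminus S^{\rm p}|}\le e .$$
So the sum of $e^{-\kappa}$ over weighted atoms is at most $e/6<1/2$. Summing over the number of atoms gives $\sum_{H\in\mathcal C}e^{-\Lambda(H)}\le1$. Also, $e^{-\Lambda(H)}\le(6n^2)^{-2}$ for each $H$.

Fix $H$ and put $\eta_H=R^4\{\Lambda(H)/n\}^{1/2}$. There are three errors to control.

- Clipping changes the mean of $U_i$ by at most $EU_i^2/T_H\le C\eta_H$.
- The clipped block sums are independent, are bounded by $3T_H$, and have variance at most $CR^8$. By Bernstein's inequality, $|\bar U-E\bar U|\le C\eta_H$ except with probability $2e^{-2\Lambda(H)}$.
- The summands of $\ell(H)$ are independent and lie in $[0,4R^2]$. By Hoeffding's inequality, $|\ell(H)-E\ell(H)|\le4\eta_H$ except with the same probability.

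Proposition 1 and a union bound now show that, with probability at least $1-n^{-4}$,
$$\Big|\bar U(H)-\ell(H)+\frac1n\sum_i\|\theta_i\|_\Sigma^2\Big|\le C_0\eta_H\qquad\text{for all }H\in\mathcal C.$$
On this event, $Q(\hat H)\le Q(H)$ implies $\ell(\hat H)\le\ell(H)+2C_0\eta_H$. ∎

### S2 | Proof of Theorem 2

The next lemma is the standard moment-matching device [18].

**Lemma 1.** *Let $\Gamma$ be a distribution on the ball of radius $R$ in $\mathbb R^d$. Let $b_0\ge1$ and $J=\lceil e^3b_0^2\rceil$. There is a distribution $\Gamma'$ on at most $(J+1)^d$ points of the support of $\Gamma$ such that*
$$\Big|\int\varphi(y-x^T\vartheta)\,d(\Gamma-\Gamma')\Big|\le2e^{-J},\qquad\Big\|\int\vartheta\,\varphi(y-x^T\vartheta)\,d(\Gamma-\Gamma')\Big\|\le2Re^{-J},$$
*for all $y$ and all $x$ satisfying $|x^T\vartheta|\le b_0$ on that support.*

*Proof.* Carathéodory's theorem gives such a $\Gamma'$ with the same moments as $\Gamma$ up to degree $J$. Fourier inversion gives $\sup|\varphi^{(J)}|\le\sqrt{J!}$. The Taylor polynomial of degree $J-1$ in $x^T\vartheta$ therefore has error at most $b_0^J/\sqrt{J!}\le(eb_0^2/J)^{J/2}\le e^{-J}$. The polynomial parts cancel in both integrals. ∎

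The regret never exceeds $4R^2$, so we may assume $D\le n$. Then $d\le n$. By Theorem 1, for every fixed $H\in\mathcal C$,
$$\mathrm{Reg}(\hat\theta)\le\mathcal E_G(m_H)+2C_0R^4\{\Lambda(H)/n\}^{1/2}+4R^2n^{-4}.\tag{S2}$$

Put $\Delta(H,H')=\|u_H-u_{H'}\|+R|f_H-f_{H'}|$. By (S1),
$$\|m_H-m_G\|\le\min\{2R,\ \Delta(G,H)/f_G\}.$$
Suppose $\Delta(G,H)\le\Delta_1+\Delta_2$ pointwise, with both terms nonnegative. Splitting according to which is larger gives
$$\mathcal E_G(m_H)\le4\int\min(R^2f_G,\Delta_1^2/f_G)\,d\nu+4R\int\Delta_2\,d\nu.\tag{S3}$$

*Rounding.* Let $H_0$ be supported on $k\le n$ of the $\vartheta_i$. Round the coordinates toward zero, which moves each atom by at most $n^{-3/2}$. Round the weights with total absolute error at most $2/n$. This gives $H\in\mathcal C$ with $\Lambda(H)\le kD$. Since $\int|\varphi(y-a)-\varphi(y-b)|\,dy\le|a-b|$, we have
$$\int\Delta(H_0,H)\,d\nu\le CR/n .$$
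We make three choices of $H_0$.

*Few subgroups.* Take $H_0=G$ and $\Delta_1=0$. Then (S2) and (S3) give the bound $CR^4(KD/n)^{1/2}$.

*Few gene sets.* Split $G$ according to the value of $\mathcal A_i$. Each part lives on at most $d$ coordinates. Apply Lemma 1 to each normalized part, with $b_0=2R\sqrt{d\log n}$.

Consider the set where $|y|\le2b_0$ and the features used by that part are at most $2\sqrt{\log n}$ in absolute value. On this set, $\Delta\le4Re^{-J}$ for the part and its replacement. The complement has probability at most $C/n$ under both, and there $\Delta$ is at most $2R$ times the sum of their densities. Averaging over the parts gives $\int\Delta(G,H_0)\,d\nu\le CR/n$, with $k\le K_{\mathcal A}(CR^2d\log n)^d$. Taking $\Delta_1=0$ again gives the bound $CR^4(kD/n)^{1/2}$.

*Arbitrary populations.* Following Maurey's sampling argument [19], let $H_0$ be the empirical distribution of $k$ independent draws from $G$. Put $\Delta_1=\Delta(G,H_0)$. Pointwise,
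$$E\Delta_1^2\le\frac{4R^2}k\int\varphi(y-\mu-w^T\theta)^2\,dG\le\frac{2R^2f_G}k.$$
By Jensen's inequality, the first integral in (S3) has expectation at most
$$R^2\int\min(f_G,2/k)\,d\nu\le CR^3\sqrt{\log n}/k,$$
where we split at $|y|=3R\sqrt{\log n}+R$. Fix a realization that achieves this bound. Taking $k=\lceil(n/D)^{1/3}\rceil$ in (S2) completes the proof. ∎

### S3 | Two lemmas for the lower bound

Low-density gaps are known to slow the convergence of smoothed empirical measures [20]. Our construction also draws on the non-uniqueness of interior tomography [21]. The additional requirement here is that a perturbation be visible only on a rare event.

From now on $n$ is large and $\Sigma=I$. Choose $\omega\in\pi/2+2\pi\mathbb Z$ with $5\sqrt{\log n}\le\omega\le5\sqrt{\log n}+2\pi$. Then $e^{-\omega^2/8}\le n^{-3}$.

**Lemma 2.** *There are an absolute constant $c_0\in(0,1)$ and distributions $\Gamma_+,\Gamma_-$ of $(a,b)\in[-C\omega^5,C\omega^5]^2$, each with at most $C\omega^{28}$ atoms, such that*
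$$g_\pm(y,x)=\int\varphi(y-a-bx)\,d\Gamma_\pm,\qquad h_\pm(y,x)=\int b\,\varphi(y-a-bx)\,d\Gamma_\pm$$
*have the following properties for $|x|\le2\omega^2$.*

1. *$|g_+-g_-|\le n^{-3}$ if $|x|\ge1$ or $|y|\le\omega$.*
2. *$g_\pm\le n^{-3}$ if $|x|\ge1$ and $|y|\le1$.*
3. *$h_+-h_-\ge c_0$ if $|x|\le c_0\omega^{-2}$ and $|y|\le1$.*

*Proof.* **Localization in $x$.** Let $A,B$ be independent standard normals. Put $V=A-1+x(B+\omega)$ and $\chi(a)=\sin(\omega a)\varphi(a)$. Define
$$F_1(y,x)=E\,\chi\{y+1-x(B+\omega)\},\qquad F_2(y,x)=E\,(B+\omega)\chi\{y+1-x(B+\omega)\}.$$
These are the densities of $V$ under the signed weights $\sin(\omega A)$ and $(B+\omega)\sin(\omega A)$.

Given $V$, the variable $A$ is normal with variance $x^2/(1+x^2)$. Hence
$$|F_1(y,x)|\le e^{-\omega^2/4}\qquad\text{for }|x|\ge1.\tag{S4}$$
Leibniz's rule gives $\sup|\chi^{(k)}|\le(\omega+\sqrt k)^k$. Therefore
$$|\partial_y^kF_1|\le(\omega+\sqrt k)^k,\qquad|\partial_y^kF_2|\le2\omega(\omega+\sqrt k)^k.\tag{S5}$$
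Finally, $F_2(0,0)=\omega\varphi(1)$ and $|\partial_xF_2|\le C\omega^3$. So $F_2(0,x)\ge\omega/5$ for $|x|\le c_0\omega^{-2}$, if $c_0$ is small.

**Cancellation near $y=0$.** We use Richardson extrapolation over dilations. Put $k=\lceil\omega^2\rceil$ and $L=k+1$. For $j=1,\dots,L$, let
$$r_j=\frac{30L^2}{j^2},\qquad\lambda_j=2(-1)^{j-1}\binom{2L}{L+j}\Big/\binom{2L}L,\qquad\bar\lambda=\sum_j|\lambda_j|.$$
A finite difference of order $2L$ annihilates polynomials of lower degree. Applied to even polynomials in $j$, this gives
$$\sum_j\lambda_jP(1/r_j)=P(0)\qquad\text{whenever }\deg P\le k.\tag{S6}$$
Also $1\le\bar\lambda\le4^L/\binom{2L}L\le2\sqrt L\le3\omega$.

Draw $j$ with probability $|\lambda_j|/\bar\lambda$, independently of $A$ and $B$. Reweight the joint law by $1\pm\mathrm{sign}(\lambda_j)\sin(\omega A)$, which is nonnegative with mean one. Provisionally, let $\Gamma_\pm$ be the resulting law of $(a,b)=r_j(A-1,B+\omega)$. With $\epsilon\sim N(0,1)$,
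$$g_+-g_-=\frac2{\bar\lambda}E\sum_j\frac{\lambda_j}{r_j}F_1\Big(\frac{y-\epsilon}{r_j},x\Big),\qquad h_+-h_-=\frac2{\bar\lambda}E\sum_j\lambda_jF_2\Big(\frac{y-\epsilon}{r_j},x\Big).$$
For $|x|\ge1$, (S4) gives $|g_+-g_-|\le2e^{-\omega^2/4}$.

Now let $|y|\le\omega$. On $\{|\epsilon|\le\omega\}$, expand $F_1$ and $F_2$ about zero in their first argument, to degree $k-1$. By (S5), the remainder for $F_1$ is at most
$$\frac{\{2\omega(\omega+\sqrt k)/30\}^k}{k!}\le(4e/30)^k\le e^{-k},$$
and that for $F_2$ is at most $2\omega e^{-k}$. By (S6), the polynomial parts of the two sums equal $0$ and $F_2(0,x)$. Including the event $\{|\epsilon|>\omega\}$, we obtain
$$|g_+-g_-|\le Ce^{-\omega^2/2},\qquad|h_+-h_--2F_2(0,x)/\bar\lambda|\le C\omega e^{-\omega^2/2}.$$
This proves properties 1 and 3 for the provisional laws.

For property 2, note that $g_\pm$ is at most twice a mixture of normal densities with means $r_j(x\omega-1)$ and variances $1+r_j^2(1+x^2)$. If $|x|\ge1$ and $|y|\le1$, the distance from $y$ to the mean is at least $r_j|x|(\omega-2)$. The variance is at most $3r_j^2x^2$. Hence $g_\pm\le2e^{-(\omega-2)^2/6}$.

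**Finite support.** Condition on $|A|,|B|\le\omega$. By the Cauchy–Schwarz inequality, this changes $g_\pm$ and $h_\pm$ by at most $C\omega^5e^{-\omega^2/4}$, uniformly. Afterwards $|a|,|b|\le C\omega^5$, so $|a+bx|\le C\omega^7$ for $|x|\le2\omega^2$. Apply Lemma 1 with $d=2$ and $b_0=C\omega^7$. Every error above is $o(e^{-\omega^2/8})$, so all three properties hold for the resulting finite laws. ∎

**Lemma 3.** *Let $1\le N\le n^{1/3}$. Suppose either that (a) $s$ is fixed and $N=p_0^s$ for an integer $p_0\le p/s$, or that (b) $s\ge\log^4n$. There are $s$-sparse unit vectors $v_1,\dots,v_N$ and a number $t\in[1,\omega]$, with $e^{-t^2/2}\le1/N$, that have the following property. With $x_k=\omega(v_k^TZ-t)$, each of the disjoint events*
$$\Omega_k=\{|x_k|\le c_0\omega^{-2},\ \ 1\le|x_l|\le2\omega^2\text{ for all }l\ne k\}$$
*has probability at least $\zeta/N$. Here $\zeta=c_s\omega^{-3s}$ in case (a), with $c_s>0$ depending only on $s$, and $\zeta=c\omega^{-3}$ in case (b).*

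*Proof.* (a) Take $s$ disjoint blocks of $p_0$ genes. Let the $v_k$ be the normalized indicators of the $N$ sets with one gene from each block. Put
$$t_0=2\sqrt s/\omega+\sqrt{2\log(4sp_0)},\qquad t=\sqrt s\,t_0 .$$
Then $1\le t\le\omega$ and $c_s/N\le e^{-t^2/2}\le1/N$.

Require $|Z_j-t_0|\le c_0s^{-1/2}\omega^{-3}$ on the support of $v_k$. This has probability at least $c_s\omega^{-3s}/N$. Require also $|Z_j|\le t_0-2\sqrt s/\omega$ for all other genes in the blocks. This event is independent of the first and has probability at least $1/2$, by a union bound. Together they give $|x_k|\le c_0\omega^{-2}$ and, for $l\ne k$,
$$-2\omega t\le x_l\le c_0\omega^{-2}-2\le-1.$$

(b) Take normalized random sign vectors on $s$ fixed genes. By Hoeffding's inequality, some realization has $|v_k^Tv_l|\le\omega^{-2}$ for all $k\ne l$. Put $t=3/\omega+\sqrt{2\log(4N)}$. Then $\Pr(|x_k|\le c_0\omega^{-2})\ge c\omega^{-3}/N$.

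Given such a value of $x_k$, each other $v_l^TZ$ is normal with mean at most $2/\omega$ in absolute value and variance at most 1. With conditional probability at least $1/2$, all of them satisfy $|v_l^TZ|\le t-1/\omega$. This implies $-2\omega^2\le x_l\le-1$. ∎

### S4 | Proof of Theorem 3

We start with the usual reduction to independent coefficients [9]. Draw the $\vartheta_i$ independently from a law $H$ with at most $K$ atoms, all satisfying Condition 3. The oracle risk is a minimum of linear functions of $G$, so its mean is at most the Bayes risk under $H$. Consequently,
$$E\,\mathrm{Reg}(\hat\theta)\ge\frac1n\sum_iE\,\mathcal E_H(\hat m_i),$$
where $\hat m_i(y,w)$ is $\hat\theta_i$ with the $i$th observation replaced by $(y,w)$. It suffices to bound $E\,\mathcal E_H(\hat m)$ from below, on average over a finite family of laws $H$, for every rule $\hat m$ built from $n-1$ observations.

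**Part 1.** Put $N_0=\min\{K/\log^{15}n,\ n^{1/3}\}$. For fixed $s$, let $N$ be the largest $p_0^s\le N_0$ with $p_0\le p/s$ an integer. For $s\ge\log^4n$, let $N=\lfloor N_0\rfloor$. Take $v_k$, $t$ and $x_k$ from Lemma 3.

The function $a+bx_k$ is a regression with intercept $a-b\omega t$ and gene coefficients $b\omega v_k$. Let $\Gamma_\pm^k$ be the corresponding image of $\Gamma_\pm$, with $\beta=0$.

Choose an integer $R_1$ of order $\omega^7$ such that $|a+bx|\le R_1-\omega$ on the supports of $\Gamma_\pm$ whenever $|x|\le2\omega^2$. Let $H^0$ have $\theta=0$ and an intercept uniform on the integers with $\omega\le|\mu|\le R_1$. For $\sigma\in\{+,-\}^N$ and a small absolute constant $c_1$, set
$$H_\sigma=(1-N\rho)H^0+\rho\sum_{k=1}^N\Gamma^k_{\sigma_k},\qquad\rho=c_1\Big(\frac N{nR_1}\Big)^{1/2}.$$
Since $N^3\le n$, we have $N\rho\le1/2$. There are at most $CN\omega^{28}\le K$ atoms, each of norm at most $C\omega^7\le R$. Let $\sigma$ and $\sigma'$ differ only at $k$, and write $f,u,m$ and $f',u',m'$ for their associated functions.

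*The two laws are hard to distinguish.* We have $f-f'=\pm\rho(g_+-g_-)(y,x_k)$ and
$$(\sqrt f-\sqrt{f'})^2\le\min\{|f-f'|,\ (f-f')^2/f\}.$$
Integrate over three regions.

- The region where $|x_k|>2\omega^2$ or $|y|>R_1$ contributes at most $Ce^{-\omega^2/2}$, by Gaussian tails.
- In the remainder, the region where $|x_k|\ge1$ or $|y|\le\omega$ contributes at most $2R_1n^{-3}$, by Lemma 2(1).
- Where $|x_k|<1$ and $\omega<|y|\le R_1$, the component $H^0$ ensures $f\ge c/R_1$. Also $\int(g_+-g_-)^2dy\le1$ and $\Pr(|x_k|<1)\le C/N$. This region contributes at most $CR_1\rho^2/N=Cc_1^2/n$.

For small $c_1$, the total is at most $1/(4n)$. Squared Hellinger distance is subadditive over products, so the laws of $n-1$ observations are within total variation $1/2$.

*The two oracles disagree.* Let $E_k=\{|y|\le1\}\cap\Omega_k$, so that $\nu(E_k)\ge2\zeta/N$. On $E_k$ we have $f_{H^0}\le\varphi(\omega-1)\le n^{-3}$. Since $\rho\ge1/n$, Lemma 2 gives
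$$\max(f,f')\le\rho,\qquad|f-f'|\le\rho n^{-3},\qquad\|u-u'\|=\rho\omega|h_+-h_-|\ge c_0\rho .$$
Apply (S1) in both orders, using $\|m\|,\|m'\|\le C\omega^7$. This yields $\min(f,f')\|m-m'\|\ge c_0\rho/2$, and hence
$$\min(f,f')\|m-m'\|^2\ge c_0^2\rho/4\qquad\text{on }E_k .$$

*Assouad's argument.* Let $\mathcal L_k(\sigma)$ be the part of the integral $\mathcal E_{H_\sigma}(\hat m)$ over $E_k$. For every value of the data, the last display gives
$$\mathcal L_k(\sigma)+\mathcal L_k(\sigma')\ge c\rho\zeta/N .$$
By the total variation bound, $E_\sigma\mathcal L_k(\sigma)+E_{\sigma'}\mathcal L_k(\sigma')$ is at least half of this. The sets $E_k$ are disjoint, so summing over $k$ and averaging over $\sigma$ gives
$$2^{-N}\sum_\sigma E_\sigma\,\mathcal E_{H_\sigma}(\hat m)\ge c\rho\zeta\ge c\,\zeta\,\omega^{-7/2}(N/n)^{1/2}.$$
Finally, $N\ge c_s\min(K,p^s,n^{1/3})/\log^{15}n$, with an absolute constant when $s\ge\log^4n$. Substituting $\zeta$ and $\omega\asymp\sqrt{\log n}$ proves Part 1.

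**Part 2.** Take $s$ disjoint blocks of $\lfloor p/s\rfloor$ genes, and consider vectors with one entry $\pm s^{-1/2}$ in each block. The Gilbert–Varshamov bound gives a set $\mathcal V$ of them with pairwise inner products at most $3/4$, $|\mathcal V|\ge2$ and $\log|\mathcal V|\ge cs\log(ep/s)$.

Put $\rho=c_2\{s\log(ep/s)/n\}^{1/2}$ for a small absolute $c_2\le1/2$. For $v\in\mathcal V\cup\{0\}$, define $H_v$ as follows, always with $\beta=0$.

- With probability $1-\rho$, $\gamma=0$ and $\mu=\pm\omega$ with equal chances.
- With probability $\rho$, $\gamma=v/2$ and $\mu$ is uniform on $[-\omega,\omega]$.

Let $\psi_0$ and $\psi$ be the convolutions of these two intercept laws with $\varphi$. With $x=v^TZ/2$, the density is $f_v=(1-\rho)\psi_0(y)+\rho\psi(y-x)$. Direct differentiation gives $|\psi'|\le\psi_0/\omega$. Joint convexity gives $\int\psi_0(y-a)^2/\psi_0(y)\,dy\le e^{a^2}$. For $v\in\mathcal V$, we have $x\sim N(0,1/4)$, so
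$$\mathrm{KL}(f_v,f_0)\le\int\frac{(f_v-f_0)^2}{f_0}\,d\nu\le2\rho^2E(x^2e^{x^2})\le C\rho^2 .$$
Let $v$ be uniform on $\mathcal V\cup\{0\}$, a set with at least three elements. By Fano's inequality [22], any guess of $v$ from $n-1$ observations errs with probability at least
$$1-\frac{Cn\rho^2+\log2}{\log(|\mathcal V|+1)}\ge\frac14,$$
provided $c_2$ is small.

Use Lemma 1 to replace the uniform intercept law by one with $C\omega^2$ atoms. This changes $\psi$ by at most $n^{-2}$ in both $L^1$ and $L^\infty$. The modified laws have at most $K$ atoms and satisfy Condition 3. The error probability remains at least $1/5$.

For $v\ne v'$, the set $\{|y|\le1,\ |v^Tz|\le\omega,\ |v'^Tz|\le\omega\}$ has $\nu$-measure at least 1. On it, $\psi_0\le n^{-3}$ and both densities are at least $\rho/(4\omega)$. The posterior means of $\gamma$ are therefore $v/2+o(1)$ and $v'/2+o(1)$, uniformly. Since $\|v-v'\|^2\ge1/2$, every rule $m$ satisfies
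$$\mathcal E_{H_v}(m)+\mathcal E_{H_{v'}}(m)\ge c\rho/\omega .$$
Guess $v$ by minimizing $\mathcal E_{H_v}(\hat m)$. Whenever the guess is wrong, the true excess risk is at least $c\rho/(2\omega)$. Its average is thus at least $c\rho/(10\omega)$, which proves Part 2. ∎

### S5 | Proofs of the corollaries

In Corollary 1(1), $R$ and $D$ are polylogarithmic. If $q$ and $s$ are fixed, then $K_{\mathcal A}\le(p+1)^s$, so $K'$ is at most $\min(K,p^s)$ times a power of $\log n$. If $s\ge\log^4n$, then $p^s\ge n$ and that term plays no role. Theorems 2 and 3(1) give (4).

In Corollary 1(2), $s\le n$, so $\log p\le\log(ep/s)+\log n$. Hence $D$ is at most $s\log(ep/s)$ times a power of $\log n$, and Theorems 2 and 3(2) apply.

For Corollary 2(1), apply the estimator in each rough subgroup. For the lower bound, draw $\sigma$ and the coefficients independently in each rough subgroup. Data from the other rough subgroups then act only as independent randomization, so the average-case bound of Section S4 applies to each. The construction has $\beta=0$ and therefore respects the hierarchy.

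For Corollary 2(2), place the blocks of Lemma 3(a) inside $S^{\rm p}$ to obtain the lower bound. For the upper bound, apply Theorem 2 with an empty list and $K_{\mathcal A}\le(|S^{\rm p}|+1)^s$. ∎
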